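# How Much Can Self-Learning Hurt? The Worst-Case Error of Multi-class Pseudo-Labelling

Claude

*Autonomous unpublished manuscript*

## Introduction

When labels are expensive and unlabelled data are plentiful, a common remedy is to let a classifier label the data itself. Self-learning repeatedly gives pseudo-labels to the observations on which the current classifier is confident, and retrains on them [1]. A wrong pseudo-label is never withdrawn, so it influences every later round.

Extending [2], Feofanov [6] proposed a multi-class self-learning algorithm (MSLA) with two distinctive features. Its thresholds minimise a transductive error bound divided by the number of selected observations, either exactly or one class at a time. Its loss gives the pseudo-labelled set, whatever its size, the same total weight as the labelled set. The bound concerns a single round, and it is evaluated by treating the votes as true class probabilities. It gives no guarantee for the classifier that is finally returned.

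In this study we ask how bad that classifier can be. Suppose that the supervised learner minimises an upper bound on the Gibbs error, such as a PAC-Bayesian bound, and reaches the value $\varepsilon$. Let $w$ be the total weight of the pseudo-labels, so that MSLA has $w=1$. Without assumptions on the data distribution or on the calibration of the votes, we determine the worst possible final error.

| Thresholds | $w<1$ | $w=1$ | $w>1$ |
|---|---|---|---|
| MSLA, exact | $\Theta(\varepsilon)$ | $\varepsilon\log_2\ln\frac1\varepsilon+O(\varepsilon)$ | $\Theta\big(\varepsilon(\ln\frac1\varepsilon)^{\log_2\frac{1+w}2}\big)$ |
| MSLA, class-wise | $\Theta(\varepsilon)$ | $2\varepsilon\log_2\ln\frac1\varepsilon+O(\varepsilon)$ | $\Theta\big(\varepsilon(\ln\frac1\varepsilon)^{\log_2w}\big)$ |
| Arbitrary, common to all classes | $\Theta(\varepsilon)$ | $\Theta\big(\frac\varepsilon s+\varepsilon\ln\frac1\varepsilon\big)$ | $\Theta\big(\varepsilon^{1/w}/s\big)$ |

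In the last row the first round labels a fraction at least $s$ of the data, and the entries are capped at 1. Constants depend on $w$ only, and not on the numbers of classes, observations or rounds.

Thus equal weighting lies exactly at a phase transition. There, a badly chosen sequence of thresholds can destroy the guarantee, while the thresholds of MSLA lose only a doubly logarithmic factor. On the way we obtain a closed form for these thresholds, which [6] finds by grid search.

Chapter 1 recalls the algorithm and earlier work. Chapter 2 proves the upper bounds, and Chapter 3 shows that they are attained.

# Chapter 1. Self-Learning with a Majority Vote

## 1.1 Framework

Let $\mathcal Y=\{1,\dots,K\}$. We have $l$ labelled examples and a set $\mathrm X_{\mathcal U}$ of $u$ unlabelled observations, each with an unknown label $y(\mathbf x)$. For $A\subseteq\mathrm X_{\mathcal U}$ write $\pi(A)=|A|/u$ and $\mu_A\{f\}=\frac1u\sum_{\mathbf x\in A}f(\mathbf x)$.

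A distribution $Q$ over classifiers has votes $m_Q(\mathbf x,c)=\mathbb P_{h\sim Q}(h(\mathbf x)=c)$. Its majority vote is $B_Q(\mathbf x)=\operatorname{argmax}_c m_Q(\mathbf x,c)$, with ties broken arbitrarily. The transductive errors of the majority vote and of the Gibbs classifier are

$$\mathtt E_{\mathcal U}(B_Q)=\pi(B_Q\ne y),\qquad R(Q)=\mu_{\mathrm X_{\mathcal U}}\{1-m_Q(\mathbf x,y(\mathbf x))\}.$$

As is well known, $\mathtt E_{\mathcal U}(B_Q)\le2R(Q)$. We call $q(\mathbf x)=1-\max_c m_Q(\mathbf x,c)$ the *doubt* of $Q$ at $\mathbf x$.

**Definition 1.1.1.** *A* certificate *on a family $\mathcal Q$ of distributions is a function $\Phi$ such that $R(Q)\le\Phi(Q)$ for all $Q\in\mathcal Q$.*

**Example 1.1.2.** Let the $l+u$ examples be i.i.d. Fix a prior $P$, $\beta>0$ and $\delta\in(0,1)$, and let $\hat R$ be the Gibbs error on the labelled set. With probability at least $1-\delta$,

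$$\Phi(Q)=\hat R(Q)+\frac{KL(Q\|P)+\ln(1/\delta)}\beta+\frac\beta8\Big(\frac1l+\frac1u\Big)\tag{1.1}$$

is a certificate on the family of all $Q$. This is the standard linear PAC-Bayesian bound, which follows from Hoeffding's lemma, Markov's inequality and the Donsker–Varadhan formula. Its minimiser is the Gibbs posterior $dQ\propto e^{-\beta\hat R(h)}dP$ [4].

## 1.2 Multi-class Self-Learning Algorithm

We study the following procedure, assuming that its minima are attained.

> **Algorithm 1** Self-learning with weight $w>0$
>
> **Initialisation:** $S_0=\emptyset$ and $Q_0\in\operatorname{argmin}_{\mathcal Q}\Phi$.
>
> **For** $t=0,1,\dots$, while $V_t=\mathrm X_{\mathcal U}\setminus S_t$ is non-empty:
> 1. Select a non-empty batch $A_t\subseteq V_t$.
> 2. Set $\hat y=B_{Q_t}$ on $A_t$, and $S_{t+1}=S_t\cup A_t$.
> 3. Let $Q_{t+1}\in\mathcal Q$ minimise $\Phi(Q)+\frac w{|S_{t+1}|}\sum_{\mathbf x\in S_{t+1}}\big(1-m_Q(\mathbf x,\hat y(\mathbf x))\big)$.
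>
> **Output:** $B_{Q_T}$, where $S_T=\mathrm X_{\mathcal U}$.

Up to a common factor, the weights in Algorithm 2 of [6] are those of step 3 with $w=1$. The base learner is left open there, and we take it to be the minimiser of a certificate.

To describe step 1, write $m_j=m_{Q_t}(\mathbf x,j)$ and let all sums run over $V_t$. For $i\ne j$ and $\theta\in(0,1]$ put $K_{i,j}=\sum_{B_{Q_t}=j}m_im_j$ and

$$U_{i,j}(\theta)=\inf_{\gamma\in[\theta,1]}\Big\{\sum_{\theta\le m_j<\gamma}m_i+\frac1\gamma\Big\lfloor K_{i,j}-\sum_{\theta\le m_j<\gamma}m_im_j\Big\rfloor_+\Big\},\tag{1.2}$$

where $\lfloor z\rfloor_+=\max(z,0)$. This is the bound of Theorem 2.2.3 in [6] as evaluated in Section 3.1 there, without the class sizes, which cancel in the error rate. Put

$$U_j=\sum_{i\ne j}U_{i,j},\qquad A^j(\theta)=\{\mathbf x\in V_t:B_{Q_t}(\mathbf x)=j,\ m_j\ge\theta\}.$$

**Definition 1.2.1.** *Each of the following rules selects $A_t=\bigcup_jA^j(\theta_j)$.*

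- *The* exact rule *minimises $\sum_jU_j(\theta_j)\big/\sum_j|A^j(\theta_j)|$ over $(0,1]^K$ (Algorithm 2 in [6]).*
- *The* class-wise rule *minimises $U_j(\theta_j)/|A^j(\theta_j)|$ separately for each class predicted on $V_t$ (Remark 3.1.2 in [6]).*
- *A* free-threshold rule *uses any common value $\theta_1=\dots=\theta_K$ that gives a non-empty batch. The value may change between rounds.*

A ratio with zero denominator is $+\infty$. The ratios are step functions of the thresholds, so their minima exist.

## 1.3 Earlier Guarantees

The transductive bounds of [2, 6, 7] concern one fixed vote. The journal version [8] adds a bound for a vote trained on imperfect labels, in terms of a mislabelling model. Proofs that self-learning improves a classifier use structure in the data, such as a mixture model [9, 13] or expansion [15]. A trade-off between denoising and forgetting is studied in [16].

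Closest to our setting, He et al. [10] analyse a Gibbs posterior with a weighted pseudo-label loss. They express its expected generalisation gap through information quantities, and [11] treats iterated pseudo-labelling in a similar spirit. Rodemann and Bailie [14] allow any number of rounds and bound the gap by the distance over which the training sample moves, without using the accuracy of the pseudo-labels. In gradual domain adaptation, Kumar et al. [12] lose a constant factor per round. Safety can also be obtained by changing the loss [17], and a small weight on self-generated data is known to stabilise the retraining of generative models [3].

We know of no earlier bound on the output of MSLA in terms of the initial guarantee alone, and of no matching lower bound.

# Chapter 2. Bounds on the Final Error

## 2.1 Problem Statement

**Definition 2.1.1.** *For the exact or the class-wise rule, $W(\varepsilon)$ is the supremum of $\mathtt E_{\mathcal U}(B_{Q_T})$ over all $K$, unlabelled sets, true labels, families $\mathcal Q$, certificates with $\min\Phi\le\varepsilon$, and runs of Algorithm 1. The same supremum over free-threshold runs with $\pi(A_0)\ge s$ is $W_{\rm free}(\varepsilon,s)$.*

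In this chapter we assume $\Phi(Q_0)=\varepsilon$, since adding a positive constant to $\Phi$ does not affect the run. We use the following quantities.

- $s_t=\pi(S_t)$ and $r_t=1-s_t$ are the pseudo-labelled and remaining fractions.
- $E_t=\pi(\{\mathbf x\in S_t:\hat y\ne y\})$ is the mass of wrong pseudo-labels, and $e_t=E_{t+1}-E_t$.
- $D_t=\mu_{V_t}\{q\}$ and $d_t=\mu_{A_t}\{q\}$, where $q$ is the doubt of $Q_t$.
- $L_t(Q)=\mu_{S_t}\{1-m_Q(\mathbf x,\hat y(\mathbf x))\}$ is the loss on the pseudo-labels.
- $F_t=\Phi(Q_t)+wL_t(Q_t)/s_t$ is the value of the objective, with $F_0=\varepsilon$.
- $H_t=F_t-E_t$.

Weights below one are harmless for a simple reason.

**Proposition 2.1.2.** *If $w<1$, then every run satisfies $\mathtt E_{\mathcal U}(B_{Q_T})\le2\varepsilon\frac{1+w}{1-w}$.*

*Proof.* Comparing $Q_T$ with $Q_0$ gives $R(Q_T)\le\varepsilon+w(L_T(Q_0)-L_T(Q_T))$. The difference $m_{Q_T}(\mathbf x,\hat y)-m_{Q_0}(\mathbf x,\hat y)$ is at most $1-m_{Q_0}(\mathbf x,y)$ if $\hat y=y$, and at most $1-m_{Q_T}(\mathbf x,y)$ otherwise. Hence $R(Q_T)\le\varepsilon+w(\varepsilon+R(Q_T))$. □

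The order $\varepsilon$ is attained by a family consisting of one classifier. From now on $w\ge1$.

**Lemma 2.1.3.** *Every run satisfies $\mathtt E_{\mathcal U}(B_{Q_T})\le F_T$ and*

$$F_{t+1}\le F_t+wd_t/s_{t+1},\tag{2.1}$$

$$s_tF_t\le wE_t+(1+w)\varepsilon,\tag{2.2}$$

$$wD_t\le wH_t\le(w-s_t)F_t+(1+w)\varepsilon.\tag{2.3}$$

*If all doubts on $A_t$ are at most $\tau<1/2$, then also*

$$(1-2\tau)(d_t+e_t)\le H_t.\tag{2.4}$$

*Proof.* For (2.1), evaluate the new objective at $Q_t$ and use $L_{t+1}(Q_t)=L_t(Q_t)+d_t$ and $s_{t+1}\ge s_t$. For (2.2), evaluate the objective at $Q_0$ and use $L_t(Q_0)\le E_t+R(Q_0)\le E_t+\varepsilon$. The second inequality in (2.3) is a rearrangement of (2.2).

Since $w\ge1\ge s_t$, we have $F_t\ge R(Q_t)+L_t(Q_t)$. Consider the contribution of one observation to the right-hand side, multiplied by $u$.

- A wrongly pseudo-labelled point of $S_t$ contributes $2-m_{Q_t}(\mathbf x,y)-m_{Q_t}(\mathbf x,\hat y)\ge1$.
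- A point of $V_t$ contributes at least $q$. This gives $D_t\le H_t$.
- A point of $A_t$ misclassified by $B_{Q_t}$ contributes at least $1-q\ge(1-2\tau)(1+q)$. This gives (2.4).
- A correctly pseudo-labelled point of $S_t$ misclassified by $B_{Q_t}$ contributes $2(1-m_{Q_t}(\mathbf x,y))\ge1$.

The first and last items, at $t=T$, give $\mathtt E_{\mathcal U}(B_{Q_T})\le F_T$. □

The lemma explains why $w=1$ is critical. By (2.1), the objective grows only through the doubt on the new batch. By (2.3), when $s_t$ is close to 1, this doubt is of order at most $(w-1)F_t+\varepsilon$. Each round therefore adds to the error when $w=1$ and can multiply it when $w>1$. It remains to count the rounds that matter.

## 2.2 The Adaptive Threshold

Both MSLA rules work on *groups*. A group is a non-empty set $\Gamma=\{\mathbf x\in V_t:B_{Q_t}(\mathbf x)\in\mathcal J\}$, where $\mathcal J=\mathcal Y$ for the exact rule and $\mathcal J$ is a single class for the class-wise rule. On each group the rule minimises $U/|A|$, where $U=\sum_{j\in\mathcal J}U_j(\theta_j)$ and $A=\bigcup_{j\in\mathcal J}A^j(\theta_j)$. Put

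$$\kappa=\sum_\Gamma q(1-q),\qquad\bar q=\frac1{|\Gamma|}\sum_\Gamma q .$$

**Lemma 2.2.1.** *For all thresholds, $U\ge\kappa+\sum_Aq^2$, with equality if they all exceed $1/2$. If they all equal $\theta$, then $U\le\kappa/\theta$.*

*Proof.* We have $\sum_{j\in\mathcal J}\sum_{i\ne j}K_{i,j}=\kappa$, so the choice $\gamma=\theta$ in (1.2) gives the last claim.

For the first claim, drop the positive part in (1.2). The expression in braces is then at least

$$\frac{K_{i,j}}\gamma+\sum_{m_j\ge\theta}m_i\Big\lfloor1-\frac{m_j}\gamma\Big\rfloor_+\ \ge\ \sum_{A^j(\theta)}m_i+\frac1\gamma\Big(K_{i,j}-\sum_{A^j(\theta)}m_im_j\Big)\ \ge\ K_{i,j}+\sum_{A^j(\theta)}m_i(1-m_j).$$

The last step holds because the bracket is non-negative and $\gamma\le1$. Now sum over $i\ne j$ and $j\in\mathcal J$.

If $\theta>1/2$, every point with $m_j\ge\theta$ belongs to $A^j(\theta)$. Then $\gamma=1$ gives equality, since $m_i=0$ wherever $m_j=1$. □

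**Proposition 2.2.2 (closed form).** *Let*

$$\rho=\min_{\emptyset\ne A\subseteq\Gamma}\frac{\kappa+\sum_Aq^2}{|A|}.$$

*Then $\kappa/|\Gamma|\le\rho\le\bar q$. If $\bar q<1/4$, or if all doubts on $\Gamma$ are below $1/2$, then the rule selects every point of $\Gamma$ with $q<\sqrt\rho$ and none with $q>\sqrt\rho$.*

*Proof.* The lower bound on $\rho$ is clear, and $A=\Gamma$ gives the upper bound. If $\kappa=0$, all doubts vanish and there is nothing more to prove.

Otherwise, following Dinkelbach [5], note that $\kappa+\sum_A(q^2-\rho)\ge0$ for all $A\subseteq\Gamma$, with equality exactly for the minimisers of the ratio. These are therefore the sets between $\{q<\sqrt\rho\}$ and $\{q\le\sqrt\rho\}$.

Under either hypothesis, the latter set is selected by a common threshold above $1/2$. By Lemma 2.2.1, the minimum of $U/|A|$ is then $\rho$, and any optimal thresholds select a minimiser of the ratio. □

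In these cases the $K$ thresholds of the exact rule can be replaced by a single one, and $\rho$ is found by sorting the doubts. The next statement holds without any hypothesis.

**Proposition 2.2.3.** *Both MSLA rules satisfy $r_{t+1}\le2\sqrt{r_tD_t}$.*

*Proof.* Fix a group and let $A$ be its selected part. If $\kappa=0$, then $A=\Gamma$. Otherwise put $\theta=1-\sqrt{\bar q}>0$. By Markov's inequality, this threshold selects at least $\theta|\Gamma|$ points. Optimality and Lemma 2.2.1 give

$$\frac\kappa{|A|}\le\frac\kappa{\theta^2|\Gamma|}.$$

Hence $|\Gamma\setminus A|\le2\sqrt{\bar q}\,|\Gamma|=2\big(|\Gamma|\sum_\Gamma q\big)^{1/2}$. Sum over the groups and apply the Cauchy–Schwarz inequality. □

## 2.3 Bounds for the Whole Run

Let $\sigma=1/2$ for the exact rule and $\sigma=1$ for the class-wise rule. Put $\lambda=1+\sigma(w-1)$.

**Theorem 2.3.1.** *As $\varepsilon\to0$,*

$$W(\varepsilon)\le2\sigma\varepsilon\log_2\ln\tfrac1\varepsilon+O(\varepsilon)\quad\text{if }w=1,\qquad W(\varepsilon)=O\big(\varepsilon(\ln\tfrac1\varepsilon)^{\log_2\lambda}\big)\quad\text{if }w>1.$$

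*Proof.* **Counting the rounds.** Let $\bar D_t=\max(\varepsilon,D_0,\dots,D_t)$ and $\xi_t=\bar D_t/r_t$. Then $\xi_0=\varepsilon$ and $\xi_T=\infty$. Proposition 2.2.3 gives $\xi_{t+1}\ge\sqrt{\xi_t}/2$, so $4\xi_t\ge\varepsilon^{2^{-t}}$ by induction.

Let $n$ be the first index with $\xi_n>1/64$. For $t<n$ we have $\xi_{t+1}\ge4\xi_t$. Therefore

$$n\le\big\lceil\log_2\ln\tfrac1\varepsilon\big\rceil,\qquad\sum_{t<n}\sqrt{\xi_t}\le\tfrac14,\qquad r_n\le64\bar D_n.\tag{2.5}$$

**The cost of one round.** For small $\varepsilon$ we have $r_1\le2\sqrt\varepsilon\le1/2$. Since $d_t\le H_t\le F_t$, inequality (2.1) gives $F_t\le(1+2w)^t\varepsilon$. In particular,

$$r_tF_t=O(\varepsilon^{5/4})\qquad(1\le t\le n).$$

Put $J_t=(w-1)F_t+(1+w)\varepsilon$. For these $t$, inequality (2.3) reads $wH_t\le J_t+O(\varepsilon^{5/4})$.

Let $1\le t<n$. For the class-wise rule, (2.1) gives

$$s_{t+1}F_{t+1}\le F_t+wH_t.$$

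For the exact rule, the mean doubt on $V_t$ is at most $\xi_t\le1/64$. By Proposition 2.2.2, the doubts on $A_t$ are at most $\sqrt{\xi_t}$, so (2.4) gives $d_t+e_t\le(1+3\sqrt{\xi_t})H_t$. Multiply (2.1) by $s_{t+1}$ and add (2.2) at time $t+1$:

$$2s_{t+1}F_{t+1}\le F_t+w(E_t+d_t+e_t)+(1+w)\varepsilon\le2F_t+J_t+3\sqrt{\xi_t}\,wH_t .$$

As $J_t\ge2\varepsilon$, both rules therefore satisfy

$$F_{t+1}\le F_t+\sigma(1+\eta_t)J_t,\qquad0\le\eta_t\le3\sqrt{\xi_t}+O(\varepsilon^{1/4}).\tag{2.6}$$

By (2.5), $\sum_{1\le t<n}\eta_t=O(1)$.

**Summation.** We have $\sum_{t\ge n}d_t\le r_n$, and $D_t=O(J_t)$ for $t\le n$. Thus (2.1) and (2.5) give

$$F_T\le F_n+2wr_n\le F_n+O\big(\max_{t\le n}J_t\big).$$

If $w=1$, then $J_t=2\varepsilon$, and (2.6) gives $F_T\le2\sigma\varepsilon n+O(\varepsilon)$.

If $w>1$, then (2.6) gives $J_{t+1}\le\lambda(1+\eta_t)J_t$. Hence $J_t=O(\varepsilon\lambda^t)$ for $t\le n$, and $F_T=O(\varepsilon\lambda^n)$ because $F_n\le J_n/(w-1)$.

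The bound on $n$ and Lemma 2.1.3 complete the proof. □

The proof never uses that (1.2) bounds an error, which it need not do when the votes are miscalibrated. The criterion protects the run because it forces large batches.

**Remark 2.3.2.** In [8] the factors $m_i$ in $K_{i,j}$ and (1.2) are replaced by other estimates of the class probabilities. The inequalities $K_{i,j}\le U_{i,j}(\theta)\le K_{i,j}/\theta$ hold for any non-negative factors. So Proposition 2.2.3, and Theorem 2.3.1 with $\sigma=1$, remain valid as long as the $K_{i,j}$ of each group have a positive sum.

For free thresholds we use the increasing function $\psi(z)=z^w(1-z)^{1-w}$ on $(0,1)$. It satisfies

$$\frac{\psi'(z)}{\psi(z)}=\frac wz+\frac{w-1}{1-z}=\frac{w-z}{z(1-z)}.$$

**Theorem 2.3.3.** *For $\varepsilon,s\in(0,1/4]$,*

$$W_{\rm free}(\varepsilon,s)=O\big(\varepsilon/s+\varepsilon\ln\tfrac1\varepsilon\big)\quad\text{if }w=1,\qquad W_{\rm free}(\varepsilon,s)=O\big(\varepsilon^{1/w}/s\big)\quad\text{if }w>1.$$

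*Proof.* Let $\Delta_t=s_{t+1}-s_t$. The batch consists of the points of $V_t$ with the smallest doubts, so $d_t\le D_t\Delta_t/r_t$. By (2.1) and (2.3), $F_1\le(1+w)\varepsilon$ and

$$F_{t+1}\le F_t+\frac{\Delta_t}{s_{t+1}r_t}\big[(w-s_t)F_t+(1+w)\varepsilon\big].$$

Suppose $t\ge1$ and $s_{t+1}<1$. Since $w-s_t=wr_t+(w-1)s_t$,

$$\frac{(w-s_t)\Delta_t}{s_{t+1}r_t}\le\frac{w\Delta_t}{s_{t+1}}+\frac{(w-1)\Delta_t}{r_t}\le\ln\frac{\psi(s_{t+1})}{\psi(s_t)}.$$

Using $1+\ln z\le z$ and dividing by $\psi(s_{t+1})$, we get

$$\frac{F_{t+1}}{\psi(s_{t+1})}\le\frac{F_t}{\psi(s_t)}+(1+w)\varepsilon\int_{s_t}^{s_{t+1}}\frac{dz}{z(1-z)\psi(z)}.$$

Summing, we find for $1\le t<T$ that

$$F_t\le(1+w)\,\varepsilon\,r_t^{1-w}\Big[s^{-w}+\int_s^{s_t}z^{-w-1}(1-z)^{w-2}dz\Big].\tag{2.7}$$

The bracket is $O(1/s+\ln(1/r_t))$ if $w=1$, and $O(s^{-w})$ if $w>1$.

Put $\eta=\varepsilon$ if $w=1$, and $\eta=\varepsilon^{1/w}/s$ if $w>1$. We may assume $\eta\le1/2$, as the claim is trivial otherwise. Let $n$ be the last index with $r_n\ge\eta$. By (2.7), or by $F_0=\varepsilon$ if $n=0$, the value $F_n$ is at most of the claimed order. Finally $s_{n+1}>1/2$, so (2.1) gives

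$$F_T\le F_n+2w(d_n+r_{n+1})\le(1+2w)F_n+2w\eta.\qquad\square$$

# Chapter 3. Tightness of the Bounds

All lower bounds below use two classes, i.i.d. data and the PAC-Bayesian certificate (1.1).

## 3.1 A Family of Hard Problems

We divide the hypotheses into generations. Generation $t$ fits all earlier pseudo-labels, hesitates a little on the next batch, and mislabels a small part of it. Its hesitation makes it lose to generation $t+1$, and the later wrong pseudo-labels prevent it from returning.

**Definition 3.1.1.** *An $\varepsilon$-plan consists of levels $0=g_0<\dots<g_T$ and, for $0\le t<T$:*

- *masses $c_t>0$ and $e_t\in[0,c_t]$, with $\sum_t(c_t+e_t)=1$;*
- *votes $a_t,a'_t\in(0,\frac12)$ and $p_t\in(\frac12,1]$.*

*By analogy with Chapter 2, put $s_t=\sum_{k<t}(c_k+e_k)$, $r_t=1-s_t$, $E_t=\sum_{k<t}e_k$ and*

$$d_t=a_tc_t+(1-p_t)e_t,\qquad R_t=E_t+p_te_t+a_tc_t+a'_tr_{t+1},\qquad R_T=E_T .$$

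*We require*

$$R_t<g_t+\varepsilon\qquad(0\le t\le T),\tag{3.1}$$

$$g_t-g_k<\frac w{s_t}(d_k+E_t-E_{k+1})\qquad(0\le k<t\le T).\tag{3.2}$$

A plan defines a problem with two classes. The input space is a disjoint union of *clean cells* $C_t$ and *traps* $C'_t$. Each is a copy of $[0,1)$ with the uniform law, of mass $c_t$ and $e_t$ respectively. Every true label is 1.

For $0\le k\le T$, let $v_k$ be the function equal to

- $0$ on $C_t$ and $1$ on $C'_t$, for $t<k$;
- $a_k$ on $C_k$ and $p_k$ on $C'_k$;
- $a'_k$ on all later cells.

A run *follows the plan up to $t$* if each round $k<t$ has selected exactly the observations in $C_k\cup C'_k$, labelling $C_k$ by 1 and $C'_k$ by 2.

**Lemma 3.1.2.** *For every $\varepsilon$-plan and $\eta>0$ there are a prior and a value of $\beta$ such that, with probability tending to one as $l,u\to\infty$:*

1. *the function (1.1) is a certificate with minimum below $\varepsilon$;*
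2. *each cell contains a fraction of $\mathrm X_{\mathcal U}$ within $\eta$ of its mass;*
3. *for each $t\le T$, a run that follows the plan up to $t$ has $|m_{Q_t}(\cdot,2)-v_t|\le\eta$ everywhere.*

*Proof.* For $\omega\in[0,1)$, let $h_{k,\omega}$ predict 2 at $\mathbf x$ if $(\mathbf x+\omega)\bmod1<v_k(\mathbf x)$, and 1 otherwise. Under the prior, $\omega$ is uniform and, independently, $k$ has probability $e^{\beta(R_k-g_k)}/Z$, where $Z$ is the normalising constant.

The error probability of $h_{k,\omega}$ is $R_k$. Let $\ell_{t,k}$ be the mass on which it disagrees with the planned pseudo-labels of the first $t$ rounds. This does not depend on $\omega$, and it vanishes for $k\ge t$. For $k<t$, the condition $c_i\ge e_i$ gives

$$\ell_{t,k}=d_k+\sum_{k<i<t}\big(a'_kc_i+(1-a'_k)e_i\big)\ge d_k+E_t-E_{k+1}.$$

By (3.2) and the monotonicity of the levels, $g_k+w\ell_{t,k}/s_t$ has the unique minimiser $k=t$. For $t=0$ the second term is omitted.

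In each cell, $h_{k,\omega}$ predicts 2 on at most two intervals. By the Glivenko–Cantelli theorem, all the empirical frequencies involved converge uniformly in $(k,\omega)$. This proves item 2. It also shows that (1.1) is eventually a certificate, since $\ln(1/\delta)>0$.

If the run follows the plan up to $t$, then $Q_t$ is a Gibbs posterior. For fixed $\beta$, its density with respect to the uniform law on the pairs $(k,\omega)$ converges uniformly to a multiple of

$$\exp\big(-\beta[g_k+w\ell_{t,k}/s_t]\big).$$

For large $\beta$, this limit puts mass more than $1-\eta/2$ on generation $t$, with $\omega$ uniform. This proves item 3.

Finally, evaluate (1.1) at the prior conditioned on $k=0$. The value converges to $\beta^{-1}\ln(Z/\delta)$. As $\beta\to\infty$, this tends to $\max_k(R_k-g_k)$, which is below $\varepsilon$ by (3.1). □

**Corollary 3.1.3.** *Suppose that, for each $t<T$, a rule selects exactly $C_t\cup C'_t$ among the remaining cells whenever the votes for class 2 are close enough to $v_t$ and the cell frequencies are close enough to their masses. Then its worst-case error is at least $E_T$.*

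*Proof.* For small $\eta$ the run follows the plan by induction. The final vote is then wrong on every trap. Let $\eta\to0$. □

## 3.2 The Adaptive Threshold

**Theorem 3.2.1.** *As $\varepsilon\to0$,*

$$W(\varepsilon)=2\sigma\varepsilon\log_2\ln\tfrac1\varepsilon+O(\varepsilon)\quad\text{if }w=1,\qquad W(\varepsilon)=\Theta\big(\varepsilon(\ln\tfrac1\varepsilon)^{\log_2\lambda}\big)\quad\text{if }w>1.$$

*Proof.* By Theorem 2.3.1, only the lower bounds remain.

**The plan.** For $0\le t<T$ put $\zeta_t=2^{t-T-2}\le1/8$. Define backwards

$$\xi_T=1,\qquad\xi_t=\Big(\frac{\zeta_t\xi_{t+1}}{8w}\Big)^2.$$

Then $\ln(1/\xi_0)=\sum_{t<T}2^{t+1}\ln(8w/\zeta_t)\le M2^T$, where $M$ depends only on $w$. Choose the largest $T$ with $M2^T\le\ln(1/\varepsilon)$. Thus $\varepsilon\le\xi_0$ and $T=\log_2\ln(1/\varepsilon)-O(1)$.

Set $b_0=\varepsilon/(1+3\zeta_0)$, $e_0=0$, $r_0=1$ and $r_T=0$. For $1\le t<T$ define recursively

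$$N_t=(w-1)E_t+(1+w)b_0,\qquad e_t=b_t=\frac{\sigma N_t}{1+4\zeta_t},\qquad r_t=\frac{b_t}{\xi_t}.$$

Let $c_t=r_t-r_{t+1}-e_t$ and $g_{t+1}=g_t+wb_t$. Take $p_t=1$ for the exact rule and $p_t=\frac12+\zeta_t$ for the class-wise rule. Determine the other votes from

$$d_t=(1+\zeta_t)b_t\quad(t<T),\qquad a'_tr_{t+1}=\zeta_tb_t\quad(t<T-1).$$

The value of $a'_{T-1}$ plays no role.

**Validity.** We have $N_1=(1+w)b_0$ and

$$\frac{N_{t+1}}{N_t}=1+\frac{\sigma(w-1)}{1+4\zeta_t}\in[1,w].\tag{3.3}$$

It follows that $b_{t+1}/b_t\in[\frac12,2w]$. Also $b_t\le\xi_tr_t$ for all $t<T$. Hence $r_{t+1}\le2w\xi_tr_t/\xi_{t+1}\le r_t/4$ and $e_t\le r_t/4$, so $c_t\ge r_t/2\ge e_t$. Moreover,

$$0<a_t\le\frac{2b_t}{c_t}\le4\xi_t<\frac14,\qquad4\sqrt{\xi_t}\le a'_t=\frac{\zeta_t\xi_{t+1}b_t}{b_{t+1}}\le\frac14 .$$

Condition (3.2) holds because $d_k>b_k$, $E_t-E_{k+1}=\sum_{k<i<t}b_i$ and $s_t\le1$.

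For (3.1), note that $R_0=(1+2\zeta_0)b_0<\varepsilon$ and $R_T\le g_T$. For $1\le t<T$ we have $g_t=w(b_0+E_t)$ and $\sigma(2p_t+2\zeta_t)\le1+4\zeta_t$. Therefore

$$R_t\le E_t+(2p_t+2\zeta_t)b_t\le E_t+N_t=g_t+b_0<g_t+\varepsilon .$$

**The rule follows the plan.** We apply Proposition 2.2.2 to the votes $v_t$, whose doubts are all below $1/2$. The group containing $C_t$ also contains all later cells. Its mass lies between $r_t/2$ and $r_t$, and its total doubt is at most $2b_t\le2\xi_tr_t$. Hence

$$a_t^2<\tfrac12a_t(1-a_t)\le\rho\le4\xi_t<(a'_t)^2,$$

where the last inequality is needed only for $t<T-1$. So $C_t$ is selected and the later cells are not.

Under the exact rule, the trap $C'_t$ has zero doubt and is selected too. Under the class-wise rule, a non-empty trap forms its own group, with constant doubt $q\in(0,\frac12)$. That group has $\rho\ge q(1-q)>q^2$, so it is selected entirely. All the decisive inequalities are strict and survive small perturbations, so Corollary 3.1.3 applies.

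**The error.** We have $E_T=\sum_{1\le t<T}b_t$ and $\sum_t\zeta_t\le1/4$.

If $w=1$, then $b_t\ge2\sigma\varepsilon(1-7\zeta_t)$ for $t\ge1$, so $E_T\ge2\sigma\varepsilon T-O(\varepsilon)$.

If $w>1$, then (3.3) gives $N_{t+1}\ge\lambda N_t/(1+4\zeta_t)$, so $E_T\ge b_{T-1}=\Omega(\varepsilon\lambda^T)$. □

In this example the supervised majority vote makes no mistake, since $e_0=0$. The entire final error is created by self-learning.

## 3.3 Free Thresholds

Here we may use many small batches, so the plan can follow a smooth curve.

**Lemma 3.3.1.** *Let $\varepsilon,s\in(0,1/4]$ and $z_0=2s\le z_1<1$. Let $g$ be continuously differentiable near $[z_0,z_1]$, with $g(z_0)\le\varepsilon/4$. Suppose that on this interval $g>0$, $g'>0$ and*

$$z(1-z)g'<(w-z)g+w\varepsilon,\qquad g+zg'<w/2 .\tag{3.4}$$

*Then $W_{\rm free}(\varepsilon,s)\ge g(z_1)/w$.*

*Proof.* Take a partition $z_0=s_1<\dots<s_{T-1}=z_1$, and add $s_0=0$ and $s_T=1$. Let $\Delta_t=s_{t+1}-s_t$ and $\nu>0$. Put $g_0=0$, $g_t=g(s_t)$ for $1\le t<T$, and $g_T=g(z_1)+\nu$. Define the plan by

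$$E_t=\frac{s_tg_t}w,\qquad a_t=\frac{s_{t+1}(g_{t+1}-g_t)}{w\Delta_t}+\nu,\qquad a'_t=a_t+\nu,\qquad p_t=1-a_t .$$

Then $d_k=a_k\Delta_k$, and (3.2) follows from

$$\frac w{s_t}(d_k+E_t-E_{k+1})>g_t-\frac{s_{k+1}}{s_t}g_k\ge g_t-g_k .$$

Clearly $R_T\le g_T$. For $t<T$ we must check that $a'_t<1/2$, $e_t\le\Delta_t/2$ and $R_t-g_t<\varepsilon$. We use $R_t\le E_{t+1}+a'_tr_t$, and let $\nu$ and the mesh on $[z_0,z_1]$ tend to zero.

- For $t=0$, both $a'_0$ and $e_0/\Delta_0$ tend to $g(z_0)/w\le\varepsilon/4$, and $R_0\le\varepsilon/2+o(1)$.
- For $1\le t<T-1$, uniformly in $z=s_t$, we have $a'_t=zg'/w+o(1)$ and $e_t/\Delta_t=(g+zg')/w+o(1)$. Also $R_t-g_t\le\big(z(1-z)g'-(w-z)g\big)/w+o(1)$. The three conditions follow from (3.4).
- For $t=T-1$, we have $a'_t\to0$, $e_t/\Delta_t\to g(z_1)/w<1/2$ and $R_t-g_t\le o(1)$.

So we obtain an $\varepsilon$-plan. In round $t$ the doubt is $a_t$ on $C_t\cup C'_t$ and $a'_t$ on the later cells. The threshold $1-a_t-\nu/2$ therefore follows the plan, and the first batch has mass $2s>s$. Corollary 3.1.3 gives the result. □

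**Theorem 3.3.2.** *For $\varepsilon,s\in(0,1/4]$,*

$$W_{\rm free}(\varepsilon,s)=\begin{cases}\Theta\big(\min\{1,\ \varepsilon/s+\varepsilon\ln\frac1\varepsilon\}\big)&\text{if }w=1,\\[2pt]\Theta\big(\min\{1,\ \varepsilon^{1/w}/s\}\big)&\text{if }w>1.\end{cases}$$

*Proof.* The upper bounds come from Theorem 2.3.3. For any $w\ge1$, take

$$g=\alpha\psi,\qquad\alpha=\min\Big\{\frac\varepsilon{4\psi(z_0)},\frac{2^{-w}}5\Big\},\qquad z_1=1-(5\alpha)^{1/w}\ge\frac12 .$$

Then $z(1-z)g'=(w-z)g$ and $g+zg'\le2w\alpha(1-z)^{-w}\le2w/5$, so Lemma 3.3.1 applies. Since $\psi(z_0)\le(4s)^w$,

$$g(z_1)=\frac{z_1^w(1-z_1)}5\ge\frac{2^{-w}}5\min\Big\{\frac12,\frac{\varepsilon^{1/w}}{4s}\Big\}.$$

This settles $w>1$ and gives the term $\varepsilon/s$ for $w=1$.

For the other term, let $w=1$, $g(z)=\frac\varepsilon4\ln\frac1{1-z}$ and $z_1=1-2\varepsilon$. Then $g(z_0)\le\varepsilon/4$, $z(1-z)g'\le\varepsilon/4$ and $g+zg'\le\frac\varepsilon{2(1-z)}\le\frac14$. Lemma 3.3.1 gives the lower bound $\frac\varepsilon4\ln\frac1{2\varepsilon}$. □

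In particular, with equal weights, a cautious first round that labels only a fraction of order $\varepsilon$ can lead to a constant final error, however small $\varepsilon$ is.

## Conclusion

We have determined how much self-learning can degrade a supervised guarantee $\varepsilon$. For MSLA the worst case is $\varepsilon\log_2\ln(1/\varepsilon)+O(\varepsilon)$, for any number of classes, and optimising the thresholds class by class doubles the leading term. Any fixed pseudo-label weight below one gives $O(\varepsilon)$. A weight above one costs a power of $\ln(1/\varepsilon)$ with the adaptive threshold, and a power of $1/\varepsilon$ with free thresholds. We have also shown that the adaptive threshold forces large batches, and that it can be computed by sorting when the mean doubt is below $1/4$.

These results bound the possible harm and do not assert that self-learning helps. They assume a learner that minimises a certificate and thresholds optimised without a grid. The random forests used in the experiments of [6] are therefore not covered.
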